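# An elementary proof of the convergence rate of deep neural network classifiers for multiclass functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cao bound the truncated Kullback–Leibler risk of their multiclass functional deep neural network (mfDNN) classifier by a multiple of $n^{-\theta}\log^3n$. We give a short proof of this rate, for the same estimator and risk, that quotes no result on empirical processes or network approximation. The estimation error is controlled by one application of Jensen's inequality. The approximating network interpolates Taylor coefficients, uses a bounded number of multiplications, and allows unbounded scores. The original statement needs qualifications on the network size, the boundary exponents and the tails. We make these explicit and show by examples that it fails without them.

## 1. Introduction

Curves and images are often classified by feeding their first few projection scores to a neural network. Wang and Cao [13] studied this procedure for $K$ classes, using sparse ReLU networks and the cross-entropy (CE) loss. Their main result, Theorem 3.1, gives the rate $n^{-\theta}\log^3n$ for fully observed data.

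The known proofs of such rates are long even in finite dimension. Bos and Schmidt-Hieber [3] combine an empirical process oracle inequality, the approximation theory of [12], and a special network for the logarithm. Yara and Terada [14] give a more direct treatment in Hellinger distance, which rests on the bracketing theory of maximum likelihood. More recently, [10] obtained sharp approximation rates on a cube by encoding Taylor coefficients, and [11] treated approximation on the whole space for smoothness at most one. All our references to [13] concern its arXiv version of May 2023, which omits its appendix. We have not seen the proof in the journal version, so we compare methods with [3, 12, 14].

In this paper, we prove the rate from three lemmas, using no tools beyond Taylor's theorem and Jensen's inequality. There are three simplifications.

* The truncated divergence is pointwise comparable to one minus the Hellinger affinity. Since the affinity is an exponential moment of the log-likelihood ratio, no concentration inequality, peeling or chaining is needed.
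* We blend Taylor polynomials with a partition of unity that a network computes exactly, and collect monomials before multiplying. A bounded number of multiplication networks then replaces one for every grid point.
* We measure errors on the whole space, up to a polynomial weight. Such bounds survive composition, so no clipping or change of domain is needed between layers, and the logarithm is just one more layer.

Most of the individual devices are known. The affinity argument is from [2, 18], and a comparison of the two losses is in [3, Lemma 3.4]. Parameter rounding and error propagation through compositions follow [12]. The squaring network and the hat function are those of [15] and [16], and our description of the hat function is the usual one for the Lovász extension [8]. Hat functions are combined with Taylor expansions in [17], and Taylor coefficients are stored in networks in [7, 9]. Coarsening the resolution in the tails goes back at least to [6]. Our contribution is to combine these devices into a short and complete argument, and to delimit the statement that can be proved.

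Section 2 recalls the model and the classifier. Section 3 states the results and compares them with the original statement. Section 4 gives counterexamples, and Section 5 concludes. The whole proof of the main theorem is Appendix A. Appendix B proves two supplements.

## 2. Methodology

### 2.1 $K$-class functional data classification models

A random function $X\in L^2([0,1]^d)$ with label $Y\in\{1,\dots,K\}$ is represented by its scores $\boldsymbol\xi=(\xi_1,\xi_2,\dots)$. The number $K$ is fixed, and $\boldsymbol h$ denotes the law of $(\boldsymbol\xi,Y)$. Put $\boldsymbol\xi_J=(\xi_1,\dots,\xi_J)$ and
$$\pi_k=\mathrm P(Y=k\mid\boldsymbol\xi),\qquad \pi_k^{(J)}=\mathrm P(Y=k\mid\boldsymbol\xi_J).$$
The sample consists of $n\ge2$ independent copies $(\boldsymbol\xi^{(i)},Y_i)$. By the fully observed case we mean that the scores are available without error.

We write $|x|$ for the maximum norm and $\langle x\rangle=1+|x|$. The constant $C$ may change from line to line.

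### 2.2 Multiclass functional deep neural network classifier

Let $\sigma(x)=\max(x,0)$ act coordinatewise, let $\sigma_V(x)=\sigma(x-V)$, and let $\sigma^*$ be the softmax map on $\mathbb R^K$. The class $\mathcal F=\mathcal F(L,J,\boldsymbol p,s)$ consists of the maps
$$f(x)=\sigma^*\big(W_L\sigma_{V_L}W_{L-1}\cdots W_1\sigma_{V_1}W_0x\big),\qquad x\in\mathbb R^J,$$
with hidden widths $p_1,\dots,p_L$ and at most $s$ nonzero parameters, all in $[-1,1]$. The mfDNN estimator is a measurably chosen minimizer
$$\widehat\pi\in\arg\min_{f\in\mathcal F}\ -\frac1n\sum_{i=1}^n\log f_{Y_i}(Z_i).$$
The input is $Z_i=\boldsymbol\xi_J^{(i)}$, except in Section 3.2.3. The minimum exists because the parameter set is compact.

## 3. Theoretical properties

### 3.1 Functional data space

#### 3.1.1 Assumptions on the class probabilities

The following three assumptions are those of [13].

**Assumption 1** (Boundary condition). For some $\alpha_1,\dots,\alpha_K>0$, we have $\mathrm P(\pi_k\le x)\le Cx^{\alpha_k}$ for all $k$ and $x\in(0,1]$.

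**Assumption 2** (Uniform lower bound). For some $\epsilon>0$, almost surely $\min_k\pi_k>\epsilon$.

**Assumption 3** (Approximation error). For all $k$, $J\ge J_0$ and $x>0$,
$$\mathrm P\big(|\pi_k-\pi_k^{(J)}|\ge x\big)\le\zeta(J)\Gamma(x),$$
where $\sup_JJ^\rho\zeta(J)<\infty$ for some $\rho>0$, and $\int_0^\infty\Gamma<\infty$.

#### 3.1.2 Conditional probabilities with composition structure

The $\beta$-Hölder norm of a function on a cube is the sum of the sup norms of its derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of its derivatives of order $\lceil\beta\rceil-1$.

As in [13], for every $k$ and $J$ we suppose that, almost surely,
$$\pi_k^{(J)}=g^{(k)}(\boldsymbol\xi_J),\qquad g^{(k)}=g_q\circ\cdots\circ g_0. \tag{3.1}$$
Here $g_u:\mathbb R^{d_u}\to\mathbb R^{d_{u+1}}$, $d_0=J$ and $d_{q+1}=1$. Each component $g_{uv}$ of $g_u$ is a locally $\beta_u$-Hölder function of at most $t_u$ arguments. The *structural parameters* $q,d_1,\dots,d_q,t_u,\beta_u$ may depend on $k$ but not on $J$. Hence only boundedly many scores enter (3.1), and we call them *active*.

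The Hölder constants and the tails of the scores are not quantified in [13]. A uniform rate requires some control of both.

**Condition U.** There are constants $R$ and $\kappa\ge0$, independent of $J$ and $\boldsymbol h$, such that:

1. each $g_{uv}$ has $\beta_u$-Hölder norm at most $RT^\kappa$ on $[-T,T]^{t_u}$, for all $T\ge1$;
2. $\mathrm E|\xi_j|\le R$ for all $j$, and $\mathrm E|\xi_j|^{2a}\le R$ for active $j$.

The finite exponent $a$ comes from Lemma A.3 and depends only on $\kappa$ and the structural parameters. Let $\mathcal H$ be the class of laws satisfying Assumptions 1–3, (3.1) and Condition U with fixed constants.

**Remark 1.** Condition U covers bounded active scores with uniform local Hölder constants. Indeed, multiplying each $g_{uv}$ by a smooth cutoff equal to one on the range of its arguments gives $\kappa=0$. The condition also allows Gaussian scores, exponential scores, and Student scores with enough degrees of freedom.

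### 3.2 Convergence of Kullback–Leibler divergence

#### 3.2.1 Kullback–Leibler divergence

For probability vectors $v,w$ and a constant $C_0\ge2$, let
$$\mathrm{KL}(v,w)=\sum_kv_k\log\frac{v_k}{w_k},\qquad \mathrm{KL}_{C_0}(v,w)=\sum_kv_k\Big(C_0\wedge\log\frac{v_k}{w_k}\Big).$$
The risk is $R_{\boldsymbol h,C_0}(\widehat\pi)=\mathrm E\,\mathrm{KL}_{C_0}(\pi,\widehat\pi(Z))$. The expectation is over the sample and an independent test observation with input $Z$.

#### 3.2.2 Convergence rate for fully observed functional data

For each class put $\tilde\beta_u=\beta_u\prod_{l>u}(\beta_l\wedge1)$, and let $\tilde\alpha=1\wedge\min_k\alpha_k$. The exponents of [13] can be written as
$$r=\max_{k,u}\frac{t_u^{(k)}}{\tilde\beta_u^{(k)}},\qquad 
\theta=\min_{k,u}\frac{(1+\alpha_k)\tilde\beta_u^{(k)}}{(1+\alpha_k)\tilde\beta_u^{(k)}+t_u^{(k)}},\qquad 
\nu=\frac{\theta r}{1+\tilde\alpha}.$$
These definitions give $\nu\ge\theta r/2$ and $\nu\ge1-\theta$.

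**Assumption 4.** For a sufficiently large $c=c(\mathcal H)$ and fixed positive constants $C_1,C_2',C_2,C_3$:

* (a) $c\log n\le L\le C_1\log n$;
* (b) $C_2'n^{\theta/\rho}\le J\le C_2n^\nu$;
* (c) $cn^{\theta r/2}\le p_l\le C_2n^\nu$ for $1\le l\le L$;
* (d) $c(n^{\theta r/2}+L)\le s\le C_3n^{1-\theta}\log n$.

**Theorem 3.1.** *Under Assumption 4,*
$$\sup_{\boldsymbol h\in\mathcal H}R_{\boldsymbol h,C_0}(\widehat\pi)\le\omega\,C_0\,n^{-\theta}\log^3n,$$
*where $\omega$ depends only on $\mathcal H$ and the constants in Assumption 4.*

**Remark 2.** Assumption 4 of [13] displays only upper bounds for $L$, $\boldsymbol p$ and $s$, the last being $s\le C_3n^\nu\log n$. Taken literally it allows $s=0$, so lower bounds are needed, and the accompanying text describes the bounds as exact orders. Three cases exhaust the possibilities.

1. *$\nu=1-\theta$.* This holds, for instance, when all $\alpha_k$ equal some $\alpha\le1$. Theorem 3.1 then covers the exact orders $L\asymp\log n$, $p_l\asymp n^\nu$, $s\asymp n^\nu\log n$ of [13], and also smaller networks.
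2. *$\nu>1-\theta$ and $\theta\le2/(2+r)$.* The second inequality is equivalent to $\theta r/2\le1-\theta$, and it holds whenever all $\alpha_k\le1$. Condition (d) can then be met, so the claimed rate holds for networks within the bounds of [13]. It fails for networks of the largest size allowed there (Proposition 4.1).
3. *$\theta>2/(2+r)$.* This forces some $\alpha_k>1$. The claimed rate again fails at the exact orders (Proposition 4.1), and in general no estimator attains it (Proposition 4.2(a)).

Proposition 4.2(b) and (c) show that neither part of Condition U can simply be deleted. We do not claim that it is the weakest possible condition.

Assumption 2 is part of the class $\mathcal H$ in [13], and our proof uses it. For bounded scores, a short supplement removes it.

**Proposition 3.2.** *Let the active scores be bounded by $R$, let $\nu=1-\theta$, and replace $n^{\theta r/2}$ by $n^\nu$ in Assumption 4. Then Theorem 3.1 holds without Assumption 2.*

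#### 3.2.3 Convergence rate for discretely observed functional data

Suppose now that the network is trained and evaluated on scores $Z=\widehat{\boldsymbol\xi}_J$, computed by a fixed rule from $m$ values of each curve. Formally, the triples $(\boldsymbol\xi^{(i)},Z_i,Y_i)$ are i.i.d. and $\mathrm P(Y=k\mid\boldsymbol\xi,Z)=\pi_k$. Put $b=\min_k\prod_{u\ge0}(\beta_u^{(k)}\wedge1)$.

**Theorem 3.3.** *Suppose that $\kappa=0$, that the $\widehat\xi_j$ satisfy the moment bounds of Condition U, and that $\mathrm E|\widehat\xi_j-\xi_j|\le Rm^{-\tau}$ for $j\le J$. Let $0<\theta'\le\tau(2b\wedge1)$. Under Assumption 4,*
$$\sup_{\boldsymbol h\in\mathcal H}R_{\boldsymbol h,C_0}(\widehat\pi)\le\omega\,C_0\big(n^{-\theta}\log^3n+m^{-\theta'}\big).$$
*If $n'=2\vee m^{\theta'/\theta}$ is $O(n)$, the bound also holds when Assumption 4 is imposed with $n'$ in place of $n$.*

**Remark 3.** The two terms balance at $m\asymp(n^\theta/\log^3n)^{1/\theta'}$, which is the phase transition of [13, Theorem 3.2]. The exponent $\theta'=\tau\max_k(\tilde\beta_0^{(k)}\wedge1)$ used there is covered whenever $b\ge1/2$. We make no claim for exponents above $\tau(2b\wedge1)$, or for a basis estimated from the training sample.

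## 4. Examples

This section justifies the qualifications in Remark 2 and is not used in the proof of Theorem 3.1. We use the following consequence of (A.1):
$$R_{\boldsymbol h,C_0}(\widehat\pi)\ge\tfrac14\mathrm E(\widehat\pi_1-\pi_1)^2. \tag{4.1}$$

### 4.1 Networks with too many parameters

Let $\epsilon<1/K$, and let the constants $C$ and $R$ defining $\mathcal H$ be large. Then $\mathcal H$ contains the laws with all $|\xi_j|\le2$ and $\pi_k\equiv1/K$.

**Proposition 4.1.** *Let $1-\theta<\gamma<\nu\wedge1$. Suppose that $L\ge c\log n$, $p_l\ge cn^\nu$ and $s\ge c(n^\nu+L)$, with $c$ large. Then $\sup_{\mathcal H}R_{\boldsymbol h,C_0}(\widehat\pi)\ge c'n^{\gamma-1}$ for some $c'>0$ and all large $n$.*

*Proof.* Put $M=\lceil n^\gamma\rceil$. Let $\xi_1$ be uniform on $\{1/M,\dots,1\}$, let the other scores vanish, and let $Y$ be uniform and independent of $\xi_1$. Let $n_{ik}$ count the observations with $\xi_1=i/M$ and $Y=k$, and put $n_i=\sum_kn_{ik}$.

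Outside an event of probability at most $KMe^{-n/(KM)}=o(M/n)$, all $n_{ik}$ are positive. By (A.2) with $N=M$, the piecewise linear logits with values $\log n_{ik}$ at $i/M$ then define a member of $\mathcal F$. This member maximizes the likelihood among all functions. Hence every CE minimizer satisfies $\widehat\pi_k(i/M)=n_{ik}/n_i$. By (4.1) and the Cauchy–Schwarz inequality, the risk is at least
$$\frac{K-1}{4K^2}\,\mathrm E\frac{\mathbf 1\{n_1>0\}}{n_1}-o(M/n)\ \ge\ \frac{K-1}{4K^2}\,\mathrm P(n_1>0)^2\,\frac Mn-o(M/n).$$

To obtain nondegenerate scores with densities, add $\eta2^{-j}U_j$ to $\xi_j$, with independent $U_j$ uniform on $[-1,1]$. Let $\eta\to0$ with $n$ fixed. By compactness and continuity, every limit point of minimizing parameters minimizes the unperturbed loss. Fatou's lemma therefore preserves the bound, with a smaller constant, for small $\eta$. ∎

### 4.2 Large boundary exponents and uncontrolled tails

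Take $K=2$, $q=0$, $t_0=1$, $\beta_0=\beta$ and $\alpha_1=\alpha_2=\alpha$. In the laws below, $\pi_1\in[1/4,3/4]$ depends on $\xi_1$ only. Thus Assumptions 1–3 hold for every $\alpha$ and $\rho$.

**Proposition 4.2.** *For any sequence of estimators and each case below, there is a single law whose risk, along a subsequence, is at least:*

* *(a) $n^{-2\beta/(2\beta+1)-o(1)}$, with bounded scores and $\pi_1$ in a fixed $\beta$-Hölder ball;*
* *(b) $n^{-o(1)}$, with $\pi_1\in C^\infty(\mathbb R)$ and all moments of the scores finite;*
* *(c) $c'n^{-3/4}$, with every derivative of $\pi_1$ bounded and scores of finite variance.*

Case (a) contradicts the rate $n^{-\theta}\log^3n$ for every $\alpha>1$. Case (b) contradicts it for all parameters, and case (c) does so for $\alpha=1$ and $\beta>3/2$.

*Proof.* We use random signs as in [1]. Let $M_j=2^{j^2}$ for $j\ge1$. Choose disjoint blocks, probabilities $w_j$ and amplitudes $\lambda_j$ as follows.

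| Case | Block $j$ | $w_j$ | $\lambda_j$ |
|---|---|---|---|
| (a) | $[2^{-j},2^{1-j})$ | $2^{-j}$ | $(2^{-j}/M_j)^\beta/4$ |
| (b) | $[j,j+1)$ | $2^{-j}$ | $1/4$ |
| (c) | $[M_j,2M_j)$ | $\propto M_j^{-3}$ | $1/4$ |

Fix a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. Split block $j$ into $M_j$ equal intervals, and let $\psi_{ji}$ be the copy of this function rescaled to the $i$th interval. With probability $w_j/M_j$, let $\xi_1$ be uniform on the middle third of that interval. Let the other scores be small, bounded and independent of $(\xi_1,Y)$. For signs $\chi_{ji}$ put
$$\pi_1=\tfrac12+\sum_{j,i}\chi_{ji}\lambda_j\psi_{ji}(\xi_1).$$
The supports are disjoint, so the stated smoothness follows by scaling. The moment properties follow from the choice of $w_j$.

Changing one sign $\chi_{ji}$ changes the law of one observation by at most $8w_j\lambda_j^2/M_j$ in $\int(\sqrt{dP}-\sqrt{dP'})^2$. At sample size $n_j=\lfloor M_j/(32w_j\lambda_j^2)\rfloor$, the two sample laws are therefore within total variation distance $1/2$.

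Let $e_j(\chi)\in[0,1]$ be the probability, at this sample size, that $\widehat\pi_1-1/2$ does not have the sign of $\pi_1-1/2$, given that the test score lies in block $j$. For independent uniform signs, the total variation bound gives $\mathrm E_\chi e_j\ge1/4$. By the reverse Fatou lemma, some $\chi$ has $\limsup_je_j(\chi)\ge1/4$. By (4.1), its risk at $n_j$ is at least $w_j\lambda_j^2e_j(\chi)/4$. Substituting the table gives the three rates. ∎

## 5. Summary

The mfDNN rate follows from a likelihood bound on a finite set of rounded networks and one weighted approximation lemma. The proof allows unbounded scores and gives a constant linear in $C_0$. Under Condition U, it yields the rate of [13] at the original network orders when $\nu=1-\theta$, and Proposition 4.1 shows that those orders fail otherwise. With suitably smaller networks, the rate holds whenever $\theta\le2/(2+r)$.

## Appendix A. Proof of Theorem 3.1

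### A.1 Estimation error

**Lemma A.1.** *Let the triples $(\boldsymbol\xi^{(i)},Z_i,Y_i)$ be i.i.d., with $\mathrm P(Y=k\mid\boldsymbol\xi,Z)=\pi_k>0$. Suppose that each coordinate of $Z$ has first absolute moment at most $R$, and that $s\ge2$. Then, for every $f^*\in\mathcal F$,*
$$R_{\boldsymbol h,C_0}(\widehat\pi)\le9C_0\Big\{\mathrm E\,\mathrm{KL}(\pi,f^*(Z))+C\,\frac{s\,(L\log s+\log(nJ))}{n}\Big\},$$
*where $C$ depends only on $K$ and $R$.*

*Proof. Step 1: comparison of losses.* For $y>0$,
$$2(1-y)\le C_0\wedge(-2\log y)\le2(1-y)+4C_0(1-y)^2.$$
The left inequality follows from $\log y\le y-1$ and $C_0\ge2$. For $y<1/2$, the right side exceeds $C_0$. For $y\ge1/2$, use $-\log y\le1/y-1=(1-y)+(1-y)^2/y$.

Take $y=\sqrt{w_k/v_k}$, multiply by $v_k$ and sum over $k$. With $D(v,w)=1-\sum_k\sqrt{v_kw_k}=\frac12\sum_k(\sqrt{v_k}-\sqrt{w_k})^2$, we obtain
$$2D(v,w)\le\mathrm{KL}_{C_0}(v,w)\le9C_0D(v,w). \tag{A.1}$$

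*Step 2: rounding.* Let $Q=nJ(L+1)s^{L+1}$. Round the parameters of $f\in\mathcal F$ toward zero to multiples of $1/Q$, and call the result $f^\circ$. Each unit involves at most $s$ nonzero parameters. By induction on $l$, the values in layer $l$ are at most $s^l\langle x\rangle$ in absolute value, and rounding changes them by at most $ls^l\langle x\rangle/Q$. The map $\log\sigma^*$ is $2$-Lipschitz in the maximum norm. Hence
$$|\log f(x)-\log f^\circ(x)|\le\Delta(x):=\frac{2\langle x\rangle}{nJ},\qquad \mathrm E\Delta(Z)\le\frac{2(1+R)}n.$$

A unit with no nonzero incoming parameter vanishes, so we may assume that each hidden layer has $s$ units. There are then at most $(L+1)(s+J+K)^2$ parameter positions. A rounded network is specified by $s$ pairs, each consisting of a position and one of $2Q+1$ values. The set $\mathcal F^\circ$ of rounded networks therefore satisfies
$$\log\#\mathcal F^\circ\le Cs\,(L\log s+\log(nJ)).$$

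*Step 3: Jensen's inequality.* For fixed $f$, put
$$\bar D(f)=\mathrm ED(\pi,f(Z)),\qquad\Lambda(f)=\sum_{i=1}^n\log\frac{\pi_{Y_i}(\boldsymbol\xi^{(i)})}{f_{Y_i}(Z_i)}.$$
By independence, $\mathrm Ee^{-\Lambda(f)/2}=(1-\bar D(f))^n\le e^{-n\bar D(f)}$. Consequently
$$\mathrm E\big[n\bar D(\widehat\pi^\circ)-\tfrac12\Lambda(\widehat\pi^\circ)\big]\le\log\sum_{f\in\mathcal F^\circ}\mathrm Ee^{n\bar D(f)-\Lambda(f)/2}\le\log\#\mathcal F^\circ.$$
Since $\widehat\pi$ minimizes $\Lambda$ over $\mathcal F$, Step 2 gives
$$\mathrm E\Lambda(\widehat\pi^\circ)\le n\,\mathrm E\,\mathrm{KL}(\pi,f^*(Z))+n\,\mathrm E\Delta(Z).$$
Finally, Step 2 and (A.1) give $R_{\boldsymbol h,C_0}(\widehat\pi)\le9C_0\mathrm E\bar D(\widehat\pi^\circ)+\mathrm E\Delta(Z)$. These three bounds prove the lemma. ∎

### A.2 Approximation error

Fix $N\ge2$. Implied constants below do not depend on $N$, $J$ or $\boldsymbol h$. Consider ReLU networks $A_\ell\circ\sigma\circ\cdots\circ\sigma\circ A_0$ with affine maps $A_l$ and boundedly many inputs and outputs. Let $B_l\ge1$ bound the absolute values of the coefficients of $A_l$. Call such a network *small* if it has $O(\log N)$ layers, $O(N)$ nonzero coefficients, and $B:=\prod_lB_l\le N^{O(1)}$.

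A bounded number of compositions, sums and parallel combinations preserves smallness. To join networks or equalize their depths, insert layers $y=\sigma(y)-\sigma(-y)$.

If $G$ is small, has $K$ outputs, and takes its inputs from the $J$ coordinates, then for some constant $c_0$,
$$\sigma^*\circ G\in\mathcal F\quad\text{whenever}\quad L\ge c_0\log N,\quad\min_lp_l\ge c_0N,\quad s\ge c_0(N+L). \tag{A.2}$$
To see this, delete the vanishing units and enlarge $B_0$ so that $B$ is a power of two. Divide the matrix of $A_l$ by $B_l$ and its shift by $B_0\cdots B_l$. All coefficients now lie in $[-1,1]$, and the output is $G/B$. Store each of $\sigma(\pm G_k/B)$ twice and apply $\log_2B$ layers $(y,y)\mapsto(y+y,y+y)$. Copy the results forward to depth $L$, and take differences in the output layer.

Write $F\preceq\delta$ if $|F(x)|\le C\delta\langle x\rangle^{a'}$ for all $x$, with an exponent $a'$ depending only on $\kappa$ and the structural parameters.

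**Lemma A.2.** *Suppose that $g:\mathbb R^t\to\mathbb R$ has $\beta$-Hölder norm at most $RT^\kappa$ on $[-T,T]^t$ for all $T\ge1$. Then some small network $\tilde g$ satisfies $\tilde g-g\preceq\delta:=N^{-\beta/t}$.*

*Proof. Step 1: a partition of unity.* Let $M=\lceil N^{1/t}\rceil$, and define nodes $z_j=j/(M-|j|)$ for integers $|j|<M$. Let $\iota:\mathbb R\to\mathbb R$ satisfy $\iota(z_j)=j$, be linear between consecutive nodes, and be constant beyond the extreme nodes $\pm(M-1)$. For $\boldsymbol j\in\{1-M,\dots,M-1\}^t$, put $z_{\boldsymbol j}=(z_{j_1},\dots,z_{j_t})$ and
$$\phi_{\boldsymbol j}(x)=\sigma\Big(1-\max_i\sigma\big(\iota(x_i)-j_i\big)-\max_i\sigma\big(j_i-\iota(x_i)\big)\Big).$$
This is the length of the set of $y\in[0,1)$ such that $\lfloor\iota(x_i)+y\rfloor=j_i$ for all $i$. Hence $\sum_{\boldsymbol j}\phi_{\boldsymbol j}=1$. Moreover,
$$\phi_{\boldsymbol j}(x)>0\quad\Longrightarrow\quad\langle z_{\boldsymbol j}\rangle\le2\langle x\rangle\ \text{ and }\ |x-z_{\boldsymbol j}|\le2\langle x\rangle^2/M. \tag{A.3}$$
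Indeed, $z_{j_i}$ is then an endpoint of a grid interval or half-line containing $x_i$. For a bounded interval, use symmetry and the relations
$$1+z_{j+1}\le2(1+z_j),\qquad z_{j+1}-z_j=\frac{(1+z_j)(1+z_{j+1})}M\qquad(0\le j\le M-2).$$
On a half-line, $|z_{j_i}|\le|x_i|$ and $\langle x\rangle\ge M$, so $|x_i-z_{j_i}|\le\langle x\rangle\le\langle x\rangle^2/M$.

*Step 2: interpolation of Taylor coefficients.* Expand the Taylor polynomial of $g$ at $z_{\boldsymbol j}$, of degree $\lceil\beta\rceil-1$, in monomials as $\sum_\gamma c_{\boldsymbol j\gamma}x^\gamma$. Then $|c_{\boldsymbol j\gamma}|\le C\langle z_{\boldsymbol j}\rangle^{\kappa+\beta}$. Put $c_\gamma(x)=\sum_{\boldsymbol j}c_{\boldsymbol j\gamma}\phi_{\boldsymbol j}(x)$. By (A.3) we have $c_\gamma\preceq1$, and Taylor's theorem gives
$$\Big|g(x)-\sum_\gamma c_\gamma(x)x^\gamma\Big|\le C\langle x\rangle^\kappa\sum_{\boldsymbol j}\phi_{\boldsymbol j}(x)|x-z_{\boldsymbol j}|^\beta\le C\delta\langle x\rangle^{\kappa+2\beta}. \tag{A.4}$$

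Each $c_\gamma$ is computed exactly by a small network. First compute and store the $t$ numbers $\iota(x_i)$, using $O(M)$ coefficients. Since $\max(y,y')=y+\sigma(y'-y)$, each of the $O(N)$ functions $\phi_{\boldsymbol j}$ needs $O(1)$ further coefficients. The depth is bounded, and all coefficients are at most $N^{O(1)}$.

*Step 3: multiplication.* Let $I=\lceil\log_2(1/\delta)\rceil$. For $y\in\mathbb R$, put $y_0=2^{-I}y$ and $y_i=|y_{i-1}|-2^{-i}$. Since $y_{i-1}^2-y_i^2=2^{1-i}|y_{i-1}|-4^{-i}$, telescoping gives
$$S(y):=4^I\sum_{i=1}^{2I}\big(2^{1-i}|y_{i-1}|-4^{-i}\big)=y^2-4^Iy_{2I}^2.$$
A network of bounded width computes $S$ by carrying $y_i$ and the partial sum. Only its last layer has large coefficients, so it is small.

If $|y|\le2^I$, then $|y_i|\le2^{-i}$ by induction, and $|S(y)-y^2|\le4^{-I}$. Otherwise $0<y_{2I}\le|y_0|$, and $|S(y)-y^2|\le y^2\le2^{-I}|y|^3$. Thus the small network $P(y,y')=\{S(y+y')-S(y-y')\}/4$ satisfies $P(y,y')-yy'\preceq\delta$.

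It follows that $F\preceq1$ and $\tilde F-F\preceq\delta$ imply $P(\tilde F(x),x_i)-F(x)x_i\preceq\delta$. Start from $c_\gamma$ and apply this once for each factor of $x^\gamma$. Summing over the boundedly many $\gamma$ and using (A.4) proves the lemma. ∎

Fix a smooth, compactly supported function $\operatorname{Log}$ that equals $\log$ on $[\epsilon,1]$.

**Lemma A.3.** *There is a small network $G$ such that, for all $k$ and all values $x$ of the active scores,*
$$|G_k(x)-\operatorname{Log}g^{(k)}(x)|\le CN^{-1/r}\langle x\rangle^a.$$
*The exponent $a$ depends only on $\kappa$ and the structural parameters.*

*Proof.* Fix $k$ and replace each component in (3.1) by its network from Lemma A.2. Let $F_u=g_u\circ\cdots\circ g_0$, and let $\tilde F_u$ be the corresponding small network. All the maps involved grow polynomially, so $F_u\preceq1$ and $\tilde F_u\preceq1$. Part 1 of Condition U also gives
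$$|g_u(y)-g_u(y')|\le C(\langle y\rangle+\langle y'\rangle)^\kappa|y-y'|^{\beta_u\wedge1}.$$
Hence $\tilde F_{u-1}-F_{u-1}\preceq\delta$ implies $\tilde F_u-F_u\preceq N^{-\beta_u/t_u}+\delta^{\beta_u\wedge1}$. By induction,
$$\tilde F_q-g^{(k)}\preceq\sum_uN^{-\tilde\beta_u/t_u}\le(q+1)N^{-1/r}. \tag{A.5}$$
Apply the same step once more to $\operatorname{Log}$, with $t=1$ and $\beta=1\vee(1/r)$. Then put the $K$ networks in parallel. ∎

### A.3 Completion of the proof

Take $N=2n^{\theta r/2}$ and $G$ from Lemma A.3. By (A.2) and Assumption 4, $f^*=\sigma^*\circ G$ belongs to $\mathcal F$.

Let $v=G-\log\pi$ and $\Psi(y)=\log\sum_k\pi_ke^{yv_k}$. The second derivative $\Psi''(y)$ is a variance of the numbers $v_k$, so it is at most $|v|^2$. Therefore
$$\mathrm{KL}(\pi,f^*)=\Psi(1)-\Psi(0)-\Psi'(0)\le\tfrac12|G-\log\pi|^2. \tag{A.6}$$

By Assumption 2, both $\pi_k$ and $\pi_k^{(J)}=\mathrm E(\pi_k\mid\boldsymbol\xi_J)$ lie in $[\epsilon,1]$. Integrating Assumption 3 gives
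$$\mathrm E|\log\pi_k-\log\pi_k^{(J)}|^2\le\epsilon^{-2}\,\mathrm E|\pi_k-\pi_k^{(J)}|\le CJ^{-\rho}.$$
For $J<J_0$, this holds after enlarging $C$. Together with (A.6), Lemma A.3 and the moment bound in Condition U, it yields
$$\mathrm E\,\mathrm{KL}(\pi,f^*(\boldsymbol\xi_J))\le C(N^{-2/r}+J^{-\rho})\le Cn^{-\theta}.$$
Assumption 4 also gives $s(L\log s+\log(nJ))/n\le Cn^{-\theta}\log^3n$. Lemma A.1 now proves Theorem 3.1. ∎

## Appendix B. Proofs of the supplements

### B.1 Proof of Proposition 3.2

Only the choice of $f^*$ changes. Take $N=2n^\nu$, $I=\lceil r^{-1}\log_2N\rceil$ and $\delta=2^{-I}$. Clip the networks in (A.5) to $[\delta,1]$. Since the active scores are bounded, this gives small networks $w_k$ with $|w_k-\pi_k^{(J)}|\le C\delta$ almost surely.

We treat the logarithm dyadically, an idea also used in [19]. For $w\in[\delta,1]$,
$$\log w=\sum_{i=0}^{I-1}\log\big(\tfrac12\vee(2^iw\wedge1)\big).$$
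Apply Lemma A.2, with $2\vee\sqrt N$ in place of $N$ and $\beta=4/r$, to a smooth compactly supported extension of $\log$ from $[1/2,1]$. Its error on that interval is $O(\delta^2)$. Using $I$ identical copies in parallel costs $O(I\sqrt N)=O(N)$ coefficients. We thus obtain small networks $G_k$ with $|G_k-\log w_k|\le CI\delta^2\le C\delta$.

Put $v_k=e^{G_k}$ and $\eta_k=|\pi_k-\pi_k^{(J)}|$. Then $v_k\ge\delta/C$ and $|v_k-\pi_k|\le C\delta+\eta_k$. We claim that
$$\begin{aligned}
\mathrm{KL}(\pi,\sigma^*\circ G)&\le\sum_k\Big(\pi_k\log\frac{\pi_k}{v_k}-\pi_k+v_k\Big)\\
&\le CI\sum_k\frac{(\pi_k-v_k)^2}{\pi_k+v_k}\le CI\sum_k\Big(\frac{\delta^2}{\pi_k\vee\delta}+\eta_k\Big).
\end{aligned}$$
The first inequality is $\log\sum_kv_k\le\sum_kv_k-1$. For the second, bound the summand by $(\pi_k-v_k)^2/v_k$ if $\pi_k\le2v_k$, and by $\pi_k\log(C/\delta)$ otherwise. For the third, distinguish $\eta_k\le\delta$ from $\eta_k>\delta$, bounding the quotient by $|\pi_k-v_k|$ in the latter case.

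Assumption 1 gives
$$\mathrm E\frac1{\pi_k\vee\delta}=1+\int_\delta^1\frac{\mathrm P(\pi_k\le x)}{x^2}\,dx\le CI\delta^{\tilde\alpha-1}.$$
Hence $\mathrm E\,\mathrm{KL}(\pi,\sigma^*\circ G)\le CI^2(\delta^{1+\tilde\alpha}+J^{-\rho})\le Cn^{-\theta}\log^2n$. Assumption 1 also gives $\pi_k>0$ almost surely, so (A.2) and Lemma A.1 finish the proof. ∎

### B.2 Proof of Theorem 3.3

Since $\kappa=0$, the function $\operatorname{Log}g^{(k)}$ is bounded and globally $b$-Hölder in the active scores. By Jensen's inequality,
$$\mathrm E\big|\operatorname{Log}g^{(k)}(\widehat{\boldsymbol\xi}_J)-\operatorname{Log}g^{(k)}(\boldsymbol\xi_J)\big|^2\le C\sum_{j\text{ active}}\mathrm E|\widehat\xi_j-\xi_j|^{2b\wedge1}\le Cm^{-\theta'}.$$
Repeat Section A.3 with $Z=\widehat{\boldsymbol\xi}_J$ and this additional term.

For the last assertion, take $N=2(n')^{\theta r/2}$. Then $N^{-2/r}+J^{-\rho}\le Cm^{-\theta'}$. Since $n'=O(n)$, the second term in Lemma A.1 is still $O(n^{-\theta}\log^3n)$. ∎
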